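# On the Strength of the Strong Perfect Hindsight Bound for Network Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract**

The perfect hindsight linear program ($PHLP$) and its integer version ($PHIP$) are standard upper bounds for network revenue management. Talluri proposed a tighter bound, $sPHLP$, that links the sample paths at the level of each resource. We ask how large the improvement can be. We take the links to be ordinary non-anticipativity constraints, since the original ones can give a value below the optimal revenue.

Suppose that demand is independent across periods and that each product uses one unit of at most $L$ resources. With arbitrary fares, the worst case of $PHLP/sPHLP$ is $(1+o(1))\ln L/\ln\ln L$. Our main result is that it is exponentially smaller when fares are comparable. If the highest fare is at most $F$ times the lowest, the ratio is $O(\ln F+\ln\ln L)$, whatever the network size, the capacities and the horizon. With equal fares, the worst case of $PHIP/sPHLP$ is $(1+o(1))\ln\ln L/\ln\ln\ln L$. For every $F$ we determine the worst case of $PHLP/sPHLP$ within a factor $O(\ln\ln\ln L)$, and within a constant factor if $\ln F\ge(\ln\ln L)^{1+\epsilon}$ for a fixed $\epsilon>0$.

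**Key words.** revenue management, perfect hindsight, Lagrangian relaxation, prophet inequalities.

## 1 Introduction

In network revenue management a firm sells products that consume bundles of perishable resources, such as the legs of an itinerary or the nights of a hotel stay. Requests arrive at random and must be answered at once. The optimal revenue $V^*$ is the value of a dynamic program too large to solve, so policies are judged against upper bounds. Among these are the deterministic linear program $DLP$, the hindsight bounds $PHLP$ and $PHIP$ behind the randomized linear program [20], the affine bound $AR$ of Adelman [1], and the Lagrangian bound $LR$ of Topaloglu [21].

Talluri [19] proposed strengthened versions $sAR$, $sLR$ and $sPHLP$. The first two turn out to equal $LR$: see Kunnumkal and Talluri [10] and the remark after Proposition 1. The third combines the Lagrangian decomposition with sample paths. As far as we know, nobody has asked how much it can gain over the hindsight bound from which it starts.

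In this paper we answer that question, after a necessary correction to the definition (Section 3). Let each product use at most $L$ resources, let the fares lie within a factor $F$ of each other, and write $\varphi(x)=\ln x/\ln\ln x$. The worst-case ratios for independent demands, as $L\to\infty$, are the following.

| Fares | $PHIP/sPHLP$ | $PHLP/sPHLP$ |
|---|---|---|
| arbitrary | $(1+o(1))\varphi(L)$ | $(1+o(1))\varphi(L)$ |
| $(\ln\ln L)^{1+\epsilon}\le\ln F\le\ln L$ | $\Theta_\epsilon(\varphi(F))$ | $\Theta_\epsilon(\varphi(F))$ |
| equal | $(1+o(1))\varphi(\ln L)$ | between $(1-o(1))\varphi(\ln L)$ and $O(\ln\ln L)$ |

The first row follows from familiar ideas. The main contribution is the upper bounds in the other two rows (Propositions 5 and 7). They are particular to hindsight bounds: with equal fares, $LR/sPHLP$ can still be $(1-o(1))\varphi(L)$.

The corrected $sPHLP$ is the optimal revenue of a firm that may accept fractions of requests. Such relaxations have been studied by Akan and Ata [2], Brown and Smith [5], and Cetin, Chen and Goldberg [6]. Our results are therefore *prophet inequalities* for packing linear programs, and the closest work is in that literature.

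The best general guarantee in terms of $L$ that we know of is $O(\varphi(L))$, obtained by scaling down the $DLP$ solution in the manner of Raghavan and Thompson [15]. For arbitrary downward-closed constraints on $n$ indivisible items with 0-1 values, Rubinstein [16] proved a ratio $O(\ln n)$. Zhang [22] recently improved it to $O(\varphi(n))$, matching an example of Babaioff, Immorlica and Kleinberg [3]. With general values the ratio is $\ln^2n$ up to powers of $\ln\ln n$ [16, 17, 22]. These bounds grow with $n$, which is unrestricted here. Chawla, Miller and Teng [7] obtain $O(\varphi(L))$ on a line, matching Im and Wang [8], and $O(\ln F)$ for paths in a tree. Divisible allocations are considered by Bayrak, Pınar and Vohra [4], and with concave valuations by Oliveira, Singh and Singla [14]. We know of no earlier doubly logarithmic bound for general networks.

The proof has two stages. Static bid-prices account for all products except a set whose entire expected demand is worth $O(\ln L)\cdot sPHLP$. For that set we prove prophet inequalities whose loss is logarithmic in this factor and in $F$, and does not depend on the number of requests.

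## 2 The model

### 2.1 Notation

Resource $i$ has integer capacity $r_i\ge1$. Product $j$ has fare $f_j>0$ and uses one unit of each of between $1$ and $L$ resources. We write $i\in j$, or $a_{i,j}=1$, if $j$ uses $i$, and $a_{i,j}=0$ otherwise. We assume $\max_jf_j\le F\min_jf_j$, where $F=\infty$ means no restriction. The name of a program also denotes its value.

### 2.2 Demand model

In period $t=1,\dots,\tau$ the request $J_t$ is for product $j$ with probability $p_{j,t}$. We write $J_t=0$ if there is no request, with $f_0=0$ and $a_{i,0}=0$. The $J_t$ are independent. A sample path is $\omega=(J_1,\dots,J_\tau)$. We use exact expectations, corresponding to the limit of many sample paths in [19].

### 2.3 Hindsight bounds

A vector $y\in[0,1]^\tau$ is *feasible* on $\omega$ if $\sum_ta_{i,J_t}y_t\le r_i$ for all $i$. Its revenue is $\sum_tf_{J_t}y_t$. The bound $PHLP$ is the expected maximum revenue of a feasible vector, and $PHIP$ is the same for 0-1 vectors.

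A *fractional policy* is a choice of $y$ that is feasible on every path and in which $y_t$ depends only on $J_1,\dots,J_t$. Randomization does not help such a policy, since it can be averaged out.

## 3 $sPHLP$

### 3.1 Definition

For each path $\omega$, each period $t$ with a request, each $i\in J_t$ and each capacity level $c\in\{0,\dots,r_i\}$, take multipliers $w^\omega_{i,t,c}$ and $\lambda^\omega_{i,t,c}$. As in [19, Section 6.6], for every choice of levels $(c_i)$ they must satisfy

$$\sum_{i\in J_t}w^\omega_{i,t,c_i}\ge0,\qquad \sum_{i\in J_t}\bigl(w^\omega_{i,t,c_i}+\lambda^\omega_{i,t,c_i}\bigr)\ge f_{J_t}.\tag{1}$$

A *policy for resource $i$* makes decisions $y_{i,t}\in\{0,1\}$ on the requests that use $i$. Each decision depends only on $J_1,\dots,J_t$, and at most $r_i$ requests are accepted. Let $r_{i,t}$ be the capacity left at the start of period $t$. Define

$$sPHLP=\inf_{w,\lambda}\ \sum_i\max_{y_i}\ \mathbb E\sum_{t:\,i\in J_t}\bigl(w^\omega_{i,t,r_{i,t}}+\lambda^\omega_{i,t,r_{i,t}}\,y_{i,t}\bigr).\tag{2}$$

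Allowing randomized resource policies does not change the value, so we do not distinguish $sPHLP$ from $sPHIP$. If $w=0$ and $\lambda$ is a split of the fare that depends only on $(i,J_t,t)$, the best value in (2) is $LR$ [19, Propositions 3 and 4].

We depart from [19] in one respect. There, $y_{i,t}$ may depend only on $t$, $J_t$ and $r_{i,t}$, and this does not always give an upper bound.

To see why, take two resources of capacity one. In period 1 a request for resource 1 at fare 2 arrives with probability $1/2$. In period 2 a request for both resources at fare 2 arrives for certain, and in period 3 a request for resource 2 at fare 1. Then $V^*=5/2$. Set $w=0$. Give the whole second fare to resource 1 if the first request arrived, and to resource 2 otherwise. Resource 1 earns 1 in expectation. Resource 2 must act alike on both paths in period 2, and earns 1 either way. The total is $2<V^*$.

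### 3.2 Policy interpretation

**Proposition 1** *$sPHLP$ is the largest expected revenue of a fractional policy. In particular, $V^*\le sPHLP\le\min\{PHLP,LR\}$.*

*Proof.* The best fractional policy solves a finite linear program. Give each resource its own copy $y_{i,t}$ of the variable $y_t$, put the bounds and the capacity constraint on the copies, and dualize $y_{i,t}=y_t$. Strong duality gives multipliers with $\sum_{i\in J_t}\lambda^\omega_{i,t}=f_{J_t}$ for which the fractional single-resource values sum to the optimum. With $w=0$, this shows that (2) is at most the optimum.

Conversely, fix multipliers satisfying (1) and a fractional policy $y$. For given $\omega$ and $t$, put

$$w_i=\min_cw^\omega_{i,t,c},\qquad s_i=\min_c\,(w^\omega_{i,t,c}+\lambda^\omega_{i,t,c}).$$

Since (1) holds for all levels, $\sum_iw_i\ge0$ and $\sum_is_i\ge f_{J_t}$. The term of resource $i$ in (2) is at least $w_i(1-y_{i,t})+s_iy_{i,t}$.

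We now use systematic rounding (cf. [13]). Let $Y_{i,t}=\sum_{t'\le t}a_{i,J_{t'}}y_{t'}$. For $\xi\in[0,1)$, the decisions $y_{i,t}=\lfloor\xi+Y_{i,t}\rfloor-\lfloor\xi+Y_{i,t-1}\rfloor$ form a policy for resource $i$. For $i\in J_t$ their average over uniform $\xi$ is $y_t$. The averaged terms of period $t$ therefore sum to at least $f_{J_t}y_t$, so (2) is at least the expected revenue of $y$. *Q.E.D.*

Taking the same minima over capacity levels in the definition of $sLR$ gives $sLR\ge LR$. With [19, Proposition 2], this gives $sLR=LR$.

From now on we abbreviate $S=sPHLP$.

## 4 Static bid-prices

### 4.1 Scaling the deterministic linear program

For $K\ge1$ let

$$DLP(K)=\max\Bigl\{\sum_{j,t}p_{j,t}f_jx_{j,t}\ :\ \sum_{j,t}p_{j,t}a_{i,j}x_{j,t}\le Kr_i\ \ \forall i,\quad 0\le x\le1\Bigr\}.$$

Thus $DLP(1)=DLP\ge PHLP$. The next estimate is standard.

**Proposition 2** *For $K,\alpha\ge1$ and $b>1$,*

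$$S\ge\bigl(1-L\,b^{1-\alpha}e^{(b-1)K}\bigr)\,DLP(K)/\alpha .$$

*In particular, $DLP\le(1+o(1))\varphi(L)\,S$.*

*Proof.* We may assume $\eta=b^{-\alpha}e^{(b-1)K}\le1$, as otherwise the right side is not positive. Let $x$ be optimal. Accept the amount $x_{J_t,t}/\alpha$ if it fits, and nothing otherwise.

The amount fits on resource $i$ whenever $Y=\sum_{t'<t}a_{i,J_{t'}}x_{J_{t'},t'}$ is at most $\alpha r_i-1$. The summands are independent and lie in $[0,1]$, so $\mathbb Eb^Y\le e^{(b-1)Kr_i}$. Hence

$$\mathbb P(Y>\alpha r_i-1)\le b\eta^{r_i}\le b\eta.$$

Since $Y$ is independent of $J_t$, a union bound over the resources of $J_t$ proves the first claim.

For the second, take $K=1$ and $b=\alpha=(1+\epsilon)\varphi(L)$. Then $Lb\eta=Le^{-(\alpha-1)(\ln\alpha-1)}\to0$ for every fixed $\epsilon>0$. *Q.E.D.*

### 4.2 Removing the products covered by bid-prices

In the rest of the paper $K=\ln(4L)$. For a set $H$ of products, let $PHLP_H$ and $PHIP_H$ be the hindsight bounds when only requests for $H$ may be accepted.

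**Proposition 3** *There is a set $H$ of products such that*

$$\sum_t\sum_{j\in H}p_{j,t}f_j\le12KS,\qquad PHLP\le12S+PHLP_H,\qquad PHIP\le12S+PHIP_H.$$

*Proof.* Use Proposition 2 with $b=2$ and $\alpha=3K$. As $e/8<1/e$, the factor in parentheses is at least $1-2Le^{-K}=1/2$. So $DLP(K)\le6KS$. By duality there are bid-prices $\mu_i\ge0$ such that, with $\pi_j=\sum_{i\in j}\mu_i$,

$$K\sum_i\mu_ir_i+\sum_{j,t}p_{j,t}(f_j-\pi_j)^+\le6KS.$$

Let $H=\{j:f_j>2\pi_j\}$. For $j\in H$ we have $f_j\le2(f_j-\pi_j)$, which gives the first inequality. On any path, a feasible vector earns at most $2\sum_i\mu_ir_i\le12S$ from products outside $H$. This gives the other two. *Q.E.D.*

## 5 $PHIP$ vs. $sPHLP$

### 5.1 From a hindsight selection to a policy

A *selection* is a random vector $Z$, jointly distributed with $\omega$, such that $Z_t\in\{0,J_t\}$ for all $t$. It may use hindsight. We imitate it online by a sequential coupling, following Marton's method for transportation inequalities [11]. The dependence of the loss on the density of the selection alone is what separates the next result from the bounds of [16, 22].

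**Proposition 4** *Let $Z$ be a selection. Let $N>0$ be the expected number of requests, and let $W=(1-\delta)N$ be the expected number of nonzero entries of $Z$. There is a randomized online rule that generates a vector $\tilde Z$ with the law of $Z$ and accepts the requests with $J_t=\tilde Z_t\ne0$. The expected number $U$ of accepted requests satisfies*

$$W\le\frac{M}{\ln M}\bigl(U+e^{-M}N\bigr)\quad\text{for every }M>1,\tag{3}$$

$$N-U\le2\delta^{1/4}N.\tag{4}$$

*Proof.* The cases $\delta\in\{0,1\}$ are trivial, so let $\theta=1-\delta\in(0,1)$.

In period $t$, let $\nu_t$ be the law of $Z_t$ given that the earlier entries of $Z$ equal $\tilde Z_1,\dots,\tilde Z_{t-1}$. Take a maximal coupling of $\nu_t$ with the law of $J_t$, and draw $\tilde Z_t$ from it conditionally on the observed $J_t$. Since $J_t$ is independent of the past, $\tilde Z$ has the law of $Z$. Given the past, $J_t=\tilde Z_t=j$ has probability $\min\{p_{j,t},\nu_t(j)\}$.

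Draw a pair $(j,t)$ with $j\neq0$, with probability $p_{j,t}/N$ and independently of $\tilde Z$. Put $X=\nu_t(j)/p_{j,t}$. Then

$$\mathbb EX=\theta,\qquad U=N\,\mathbb E\min\{X,1\}.$$

Compare $Z$ with the selection $Z'$ that keeps each request independently with probability $\theta$. Let $q_t$ be the law of $Z'_t$, so that $q_t(j)=\theta p_{j,t}$ for $j\neq0$. Conditional probabilities are at most one. Hence the relative entropy of $(\omega,Z)$ with respect to $(\omega,Z')$ is at most

$$W\ln(1/\theta)+(N-W)\ln(1/\delta).$$

Discarding $\omega$ does not increase relative entropy. By the chain rule, the same quantity therefore bounds

$$\sum_t\mathbb E\sum_{j\ge0}\Bigl(\nu_t(j)\ln\frac{\nu_t(j)}{q_t(j)}-\nu_t(j)+q_t(j)\Bigr).$$

Every term is nonnegative, so we may drop those with $j=0$. The remaining linear terms sum to $-W+\theta N=0$. Subtracting $W\ln(1/\theta)$ and dividing by $N$ gives

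$$\mathbb E[X\ln X]\le\delta\ln(1/\delta)\le\theta.\tag{5}$$

For all $x\ge0$,

$$x\ln(eM/x)\le M\min\{x,1\}+Me^{-M}.$$

Indeed, the maximum of the left side is $M$, and the maximum of the left side minus $Mx$ is $Me^{-M}$. Taking expectations and using (5) gives $\theta\ln M\le M(U/N+e^{-M})$, which is (3).

Finally, $x\ln x-x+1\ge\frac12((1-x)^+)^2$. By the Cauchy–Schwarz inequality and (5),

$$(1-U/N)^2=\bigl(\mathbb E(1-X)^+\bigr)^2\le2\delta\ln(e/\delta)\le4\sqrt\delta.$$

This is (4). *Q.E.D.*

We apply the proposition to a subset of the pairs $(j,t)$ by treating all other requests as $0$. This preserves independence across periods.

### 5.2 Equal fares

**Proposition 5** *If all fares are equal, then for every $M>1$,*

$$PHIP\le\Bigl(12+\frac M{\ln M}\bigl(1+12Ke^{-M}\bigr)\Bigr)\,sPHLP.$$

*In particular, $PHIP\le(1+o(1))\dfrac{\ln\ln L}{\ln\ln\ln L}\,sPHLP$.*

*Proof.* Scale the fares to 1 and take $H$ from Proposition 3. Assume that $H$ has positive demand, as otherwise $PHIP\le12S$. Apply Proposition 4 to the requests for $H$, with $Z$ an optimal integer hindsight solution. Then $W=PHIP_H$ and $N\le12KS$.

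The accepted requests form part of $\tilde Z$, which satisfies the capacity constraints almost surely. Hence $U\le S$, and (3) gives the first claim. For the second, take $M=\ln K+\ln\ln K$. *Q.E.D.*

## 6 $PHLP$ vs. $sPHLP$

Proposition 4 counts requests. When fares or accepted fractions differ, the requests it loses might be the valuable ones. We therefore first smooth the hindsight solution until almost *every* request receives a predetermined amount, and then use (4).

### 6.1 Resampling a sample path

Given $\omega$ and $\rho\in(0,1)$, form $\omega'$ as follows. Independently in each period, keep $J_t$ with probability $\rho$, and otherwise redraw it from its distribution. Put $Tg(\omega)=\mathbb E[g(\omega')\mid\omega]$.

We need a variant of the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen [12], and we prove it directly.

**Proposition 6** *Let $u\ge v\ge2$ and $\rho=(1+\ln(u/v))/(24u)$. If $g$ takes values in $[0,1]$ and $z=\mathbb Eg\ge e^{-v}$, then*

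$$\mathbb P\bigl(Tg<e^{-4}z\bigr)\le e^{-u}.$$

*Proof.* Put $\alpha=1/u$, $\beta=1/v$, $\kappa=u/v$ and $\sigma=(1+\ln\kappa)/3$. Then $\rho=\alpha\sigma/8\le1/8$. Since $\sigma\le e^{\sigma-1}$, we also have $\sigma^2e^\sigma\le e^{3\sigma-2}\le\kappa$.

Write $\|h\|_q=(\mathbb Eh^q)^{1/q}$. We show that all nonnegative $h,g$ satisfy

$$\mathbb E[h(\omega)g(\omega')]\ge\|h\|_{1-\alpha}\,\|g\|_{1-\beta}.\tag{6}$$

For $0<\gamma\le1/2$ define $\Psi_\gamma(x)=\gamma+(1-\gamma)x-x^{1-\gamma}\ge0$. This function and its derivative vanish at 1, and $\Psi_\gamma''(x)=\gamma(1-\gamma)x^{-1-\gamma}$. So

$$\Psi_\gamma(x)\ge\gamma(1-x)^2/4\qquad(0\le x\le1).\tag{7}$$

For $0\le s\le1/4$, the concave function $s(x-1)-\Psi_\gamma(x)$ is maximized at the point $x_*\ge1$ with $x_*^{-\gamma}=1-s/(1-\gamma)$. This point satisfies $\ln x_*\le4s/\gamma$. Thus

$$s(x-1)-\Psi_\gamma(x)\le s(x_*-1)\le(4s^2/\gamma)\,e^{4s/\gamma}.\tag{8}$$

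We claim that

$$-2\rho(x-1)(y-1)\le\Psi_\alpha(x)+\Psi_\beta(y)\qquad(x,y\ge0).\tag{9}$$

This is clear unless $x$ and $y$ lie on opposite sides of 1.

- If $x\ge1\ge y$, use (8) with $s=2\rho(1-y)$ and $\gamma=\alpha$. Its right side is at most $\frac\alpha4\sigma^2e^\sigma(1-y)^2\le\frac\beta4(1-y)^2$.
- If $y\ge1\ge x$, use (8) at the point $y$ with $s=2\rho(1-x)$ and $\gamma=\beta$. Its right side is at most $\frac{\alpha}{4\kappa}\sigma^2e^{\sigma/\kappa}(1-x)^2\le\frac\alpha4(1-x)^2$.

In both cases (7) gives (9).

Consider now a single period, and normalize $\mathbb Eh=\mathbb Eg=1$. Let $A=\mathbb E\Psi_\alpha(h)=1-\mathbb Eh^{1-\alpha}$ and $B=\mathbb E\Psi_\beta(g)=1-\mathbb Eg^{1-\beta}$. Both lie in $[0,1]$. By (9),

$$\mathbb E[h(\omega)g(\omega')]=1+\rho\,\mathbb E[(h-1)(g-1)]\ge1-\frac{A+B}2\ge(1-A)(1-B)\ge\|h\|_{1-\alpha}\|g\|_{1-\beta}.$$

For several periods use induction. Condition on $(J_1,J_1')$ and apply (6) to the other periods. Then apply the one-period inequality to the two conditional norms. This proves (6).

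Suppose that the event $\{Tg<e^{-4}z\}$ has probability $q>e^{-u}$, and let $h$ be its indicator. Since $g^{1-\beta}\ge g$, inequality (6) gives

$$e^{-4}qz>\mathbb E[h\,Tg]\ge q^{1+1/(u-1)}z^{1+1/(v-1)}\ge e^{-4}qz,$$

a contradiction. *Q.E.D.*

### 6.2 The main bound

**Proposition 7** *Let $F<\infty$, $v=\ln(12K)$ and $u=4\ln(24FK)$. Then*

$$PHLP\le\Bigl(14+\frac{24e^4\,u}{1+\ln(u/v)}\Bigr)\,sPHLP.$$

*In particular, $PHLP/sPHLP=O(\ln F+\ln\ln L)$ as $L\to\infty$, uniformly in $F$.*

*Proof.* Take $H$ from Proposition 3. Let $x(\omega)$ be an optimal solution of $PHLP_H$ on $\omega$. For $j\in H$ with $p_{j,t}>0$, put $z_{j,t}=\mathbb E[x_t\mid J_t=j]$. Let $\mathcal E$ be the set of these pairs with $z_{j,t}\ge e^{-v}$. The other pairs contribute at most $12KSe^{-v}=S$ to $PHLP_H$. So

$$PHLP\le13S+\sum_{(j,t)\in\mathcal E}p_{j,t}f_jz_{j,t}.\tag{10}$$

We may assume that $\mathcal E$ is nonempty.

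Note that $u\ge v\ge2$. With $\rho$ as in Proposition 6, define

$$\bar x_t(\omega)=\mathbb E\bigl[x_t(\omega')\,\mathbf 1\{J'_t=J_t\}\mid\omega\bigr].$$

For each $\omega'$, the vector inside the expectation is feasible on $\omega$. It serves only requests common to the two paths, in the amounts prescribed by $x(\omega')$. By convexity, $\bar x(\omega)$ is feasible on $\omega$.

Fix $(j,t)\in\mathcal E$. Let $g$ be $x_t$ with $J_t=j$ held fixed, viewed as a function of the other periods. It has mean $z_{j,t}$, and $\bar x_t\ge\rho\,Tg$ when $J_t=j$. Put $y_{j,t}=e^{-4}\rho z_{j,t}$. Proposition 6 gives

$$\mathbb P(\bar x_t<y_{j,t}\mid J_t=j)\le e^{-u}.$$

Let $Z$ select the requests in $\mathcal E$ with $\bar x_t\ge y_{J_t,t}$. The amounts $y_{Z_t,t}$ of the selected requests always fit within the capacities. This is a property of the vector $Z$ alone, so it also holds almost surely for any vector with the same law.

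Apply Proposition 4 to the requests in $\mathcal E$, for which $\delta\le e^{-u}$. Serve each accepted request in the amount $y_{J_t,t}$. This is a randomized fractional policy. By (4) it misses at most $2e^{-u/4}N$ requests of $\mathcal E$ in expectation. Each miss costs at most $e^{-4}\rho\max_jf_j$. Proposition 3 gives $N\max_jf_j\le12FKS$, and $e^{u/4}=24FK$. Therefore

$$S\ge e^{-4}\rho\Bigl(\sum_{(j,t)\in\mathcal E}p_{j,t}f_jz_{j,t}-S\Bigr).$$

Together with (10), this gives $PHLP\le(14+e^4/\rho)S$. *Q.E.D.*

## 7 Networks with a large gap

All capacities in this section are one. We use two observations.

**Proposition 8** *Suppose all capacities are one.*

*(a) Let $\gamma>0$, and let $I$ be a resource chosen as a function of $\omega$. If $\mathbb P(I\in J_t\mid J_1,\dots,J_t)\ge\gamma f_{J_t}$ for all $t$, then $sPHLP\le1/\gamma$.*

*(b) If each resource has at most $\eta$ expected requests, then $LR\ge\sum_{j,t}p_{j,t}f_j/(1+\eta)$.*

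*Proof.* (a) Every fractional policy satisfies

$$1\ge\mathbb E\sum_ty_t\mathbf 1\{I\in J_t\}\ge\gamma\,\mathbb E\sum_tf_{J_t}y_t.$$

(b) Put $\xi=1/(1+\eta)$. While its unit is unsold, let each resource accept a request with probability $\xi$ divided by the probability of being unsold in that period. By induction the latter probability is at least $1-\xi\eta=\xi$, so the rule is well defined. Each request is then accepted with probability $\xi$ on each of its resources. For every split of the fares, the resource values thus sum to at least $\xi\sum_{j,t}p_{j,t}f_j$. *Q.E.D.*

Below, $R\to\infty$ is an integer and $D=R\lceil\ln R\rceil$.

### 7.1 A hotel

The first example adapts the nested intervals of Im and Wang [8]. Take a complete $D$-ary tree of depth $R$. Its leaves, from left to right, are the nights of a one-room hotel. A node at depth $d\ge1$ is a stay covering the leaves below it, at fare $D^{1-d}$. Thus $L=F=D^{R-1}$.

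There is one period for each internal node, deeper nodes first. In that period a uniformly random child of the node is requested.

**Proposition 9** *In this network, $sPHLP\le1$ and $\min\{PHIP,LR\}\ge(1-o(1))R=(1-o(1))\varphi(L)$.*

*Proof.* Let $I$ be the leaf reached from the root by always moving to the requested child. A stay requested at depth $d$ contains $I$ exactly when this walk reaches its parent. That event depends only on later periods and has probability $D^{1-d}$. Proposition 8(a) applies with $\gamma=1$.

The requests at each depth have total fare 1. In hindsight, accept every request that has no requested proper ancestor. These stays are disjoint, and each request qualifies with probability at least $1-R/D$. So $PHIP\ge R(1-R/D)$.

For $LR$, use Proposition 8(b) with $\eta=R/D$. Finally, $\ln L=(1+o(1))R\ln R$. *Q.E.D.*

### 7.2 Equal fares

The second example represents the set system of [3] as a network. There are $B=RD^R$ groups, each with $R$ products $(g,s)$ of fare 1. There is a resource for each map $\psi:\{1,\dots,B\}\to\{1,\dots,R\}$, and product $(g,s)$ uses it if $\psi(g)=s$. Thus $L=R^{B-1}$.

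Each product has its own period, in lexicographic order, in which it is requested with probability $1/D$.

**Proposition 10** *In this network, $sPHLP\le1+o(1)$ and $\min\{PHIP,LR\}\ge(1-o(1))R=(1-o(1))\varphi(\ln L)$.*

*Proof.* Let $I$ map each group to its last requested product, or to 1 if there is none. A request uses $I$ if no later product of its group is requested. This has conditional probability at least $1-R/D$. Apply Proposition 8(a).

The products in one group use disjoint resources. Some group is requested in full with probability at least $1-e^{-R}$, so $PHIP\ge(1-e^{-R})R$.

For $LR$, use Proposition 8(b) with $\eta=B/D$ and total expected fare $RB/D$. Finally, $\ln\ln L=(1+o(1))R\ln R$. *Q.E.D.*

Equal fares do not limit the gain over $LR$ in the same way. Take $R$ periods and a resource for each $\psi\in\{1,\dots,D\}^R$. In period $t$, draw $b$ uniformly from $\{1,\dots,D\}$ and request, at fare 1, all resources with $\psi_t=b$. Then $L=D^{R-1}$. All $R$ requests share a resource, so $sPHLP\le PHLP=1$. Proposition 8(b) gives $LR\ge R/(1+R/D)=(1-o(1))\varphi(L)$.

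### 7.3 The worst-case ratios

Let $G(L,F)$ and $G^I(L,F)$ be the suprema of $PHLP/sPHLP$ and $PHIP/sPHLP$ over all instances with parameters $L$ and $F$. Put $\Lambda=\min\{L,F\ln L\}$.

**Proposition 11** *As $L\to\infty$:*

*(a) If $F\ge L$, then $G$ and $G^I$ are both $(1+o(1))\varphi(L)$.*

*(b) $G^I(L,1)=(1+o(1))\varphi(\ln L)$, and $G^I(L,1)\le G(L,1)=O(\ln\ln L)$.*

*(c) Uniformly in $F\ge1$, we have $\Omega(\varphi(\Lambda))\le G^I\le G\le O(\varphi(\Lambda)\ln\ln\ln L)$.*

*(d) For fixed $\epsilon>0$ and $\ln F\ge(\ln\ln L)^{1+\epsilon}$, both $G$ and $G^I$ are $\Theta_\epsilon(\varphi(\Lambda))$.*

*Proof.* Let $\Lambda'=\max\{\min(F,L),\ln L\}$, so that $\Lambda'\le\Lambda\le\Lambda'^2$. Choose the largest admissible $R$ in Proposition 9 or 10. This gives $G^I\ge(1-o(1))\varphi(\Lambda')$, which implies all the lower bounds.

The upper bound in (a) is Proposition 2. Those in (b) are Propositions 5 and 7.

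For (c) and (d) we may assume $F\le L$, by (a). In Proposition 7 we then have $u=\Theta(\ln\Lambda)$ and $v=\Theta(\ln\ln L)$. The inequality $\ln u\le(1+\ln(u/v))(1+\ln v)$ gives (c). Under the assumption of (d) we have $v=O(u^{1/(1+\epsilon)})$. Hence $1+\ln(u/v)=\Omega_\epsilon(\ln u)$, which gives (d). *Q.E.D.*

## 8 Some further comments

Linking the sample paths can improve on $PHLP$ and $LR$ simultaneously by the factor $(1-o(1))\varphi(L)$, even in a hotel with a constant nightly rate, and asymptotically by no more. When the spread of fares is at most polylogarithmic in $L$, the improvement over $PHLP$ is only $O(\ln\ln L)$.

This does not mean that either bound is close to $V^*$. With equal fares, $PHIP/V^*$ can be of order $\sqrt L$ or more, by the partition matroid example of Kleinberg and Weinberg [9]; see Saxena, Velusamy and Weinberg [18]. By Proposition 7, the strengthening removes almost none of that gap.

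The upper bounds extend in two ways with the same proofs. They hold for consumptions $a_{i,j}\in[0,1]$ and real capacities $r_i\ge1$, if $sPHLP$ is read as the value of the best fractional policy. If all capacities are at least $k$, then $K$ may be replaced by $\max\{1,\ln(4L)/k\}$ in Propositions 3, 5 and 7, because the blocking probability in Proposition 2 is at most $b\eta^{k}$.

Several questions remain.

- We have not removed the factor $\ln\ln\ln L$ in Proposition 11(c). In particular, we leave open whether $G(L,1)$ has order $\ln\ln L$ or is smaller.
- The constant in Proposition 7 is far too large to be informative for the small values of $L$ found in airline networks. Sharp values for small $L$ would be useful.
- The rule of Proposition 4 uses conditional laws of a hindsight solution, and we do not claim that it is efficient. A polynomial-time fractional policy with a doubly logarithmic guarantee would be of interest.
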